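# Squares at the Price of Triangles: Optimal Message Passing on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The edge-based test EB-1WL of Barceló et al. takes $O(\alpha m)$ time per iteration on graphs of size $m$ and arboricity $\alpha$. They showed that it determines homomorphism counts from chordal graphs of treewidth at most two, and asked whether the converse holds. We prove three results.

(1) The converse holds, and EB-1WL determines the homomorphism count of no other graph.

(2) A strictly more expressive test, SQ-1WL, has the same time and space cost. It counts exactly the graphs glued together from vertices, edges, triangles and 4-cycles. This is optimal: on edge-labeled inputs, every equivariant message-passing scheme that counts any other graph has size $\Omega(\alpha^2m)$ on some family of graphs.

(3) For every pattern, we determine up to a factor of six the least exponent $c$ for which schemes of size $O(\alpha^c m)$ can count it, or show that no such exponent exists.

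All lower bounds are unconditional.

## 1 Introduction

The expressivity of a graph neural network (GNN) can be measured by the patterns whose homomorphisms it can count [20]. The $k$-dimensional Weisfeiler–Leman test ($k$WL) corresponds to the patterns of treewidth at most $k$ [13, 14]. Already for $k=2$, however, it needs quadratic memory, even on trees.

Barceló, Jogl, Kozachinskiy, Lanzinger, Neumann and Rojas [3] proposed EB-1WL as a cheaper way to go beyond 1WL. It colors ordered edges and aggregates over triangles, using $O(\alpha m)$ time and $O(m)$ space per iteration. Their Theorem 3 says that EB-1WL separates any two graphs whose homomorphism counts differ for some chordal graph of treewidth at most two. They leave open a first question: *Does this describe the whole power of EB-1WL?*

The running time raises a second question: *What is the most that message passing can count at cost $O(\alpha m)$, and what do higher powers of $\alpha$ buy?*

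**Our contributions.** We answer the first question and settle the case of cost $O(\alpha m)$ exactly. For $r\in\{3,4\}$, let $\mathcal G_r$ be the class obtained from $K_1$, $K_2$ and the cycles of length at most $r$ by disjoint unions and by gluing along vertices or edges. Then $\mathcal G_3$ consists of the chordal graphs of treewidth at most two. The class $\mathcal G_4$ also contains non-chordal graphs, such as all ladders.

1. EB-1WL equivalence is exactly equality of homomorphism counts from $\mathcal G_3$. No pattern outside $\mathcal G_3$ is counted (Theorems 1 and 3).
2. We introduce the *square-based* test SQ-1WL, for which the same two statements hold with $\mathcal G_4$. It is strictly more expressive than EB-1WL, and an iteration still takes $O(\alpha m)$ time and $O(m)$ space (Proposition 1).
3. We bound the cost of counting every pattern $F$ in a model that allows arbitrary equivariant preprocessing of the underlying graph, unlimited depth and unlimited feature dimension (Theorems 2–4).

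To state the bounds, let $\omega(F)$ be the clique number, let $\sigma(F)$ be the largest size of a minimal separator, and put
$$w(F)=\max\{0,\ \omega(F)-2,\ \sigma(F)-1\}.$$

| Pattern $F$ | Worst-case size of the best scheme |
|---|---|
| a forest | $\Theta(m)$ |
| in $\mathcal G_4$, not a forest | $\Theta(\alpha m)$, attained by SQ-1WL |
| not in $\mathcal G_4$ | $\Omega(\alpha^2m)$ |
| no induced cycle of length $\ge 6$ | $\Omega(\alpha^{w(F)}m)$ and $O(\alpha^{6w(F)}m)$ |
| an induced cycle of length $\ge 6$ | $\Omega(m^{3/2})$, even when $\alpha=O(1)$ |

**Related work.** Cellular networks [7] and loopy WL [17] pass messages along explicitly listed cycles or paths. Listing cannot meet our bound, because $K_{2,n}$ has arboricity two and quadratically many 4-cycles. Relational color refinement [19] captures homomorphism counts from acyclic structures. Its extension [1] captures generalized hypertree width $k$ in time $O(m^k\log m)$, a bound that is quadratic as soon as the pattern has a cycle.

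The closest algorithmic results concern degenerate graphs. Bressan's algorithm [9], combined with a theorem of Bera, Pashanasangi and Seshadhri [6], counts a fixed pattern without induced cycles of length at least six in time $O(\alpha^{|V(F)|}m\log m)$. The boundary at six is due to [5, 6], where hardness is conditional. We use their decomposition theorem, and replace the exponent $|V(F)|$ by one that depends only on cliques and separators.

Bringmann and Gorbachev [10] classify patterns by the exponent of $m$ for colored listing and minimum-weight problems. The class $\mathcal G_4$ appears there at exponent $3/2$. Their lower bounds are conditional and do not concern arboricity or color refinement.

Our lower bounds combine clique embeddings [15] with the parity construction of Cai, Fürer and Immerman [11] and Roberson's linear-algebraic comparison of homomorphism counts [18]. Bounding size through orbits comes from the theory of symmetric circuits [2]; see [21, 22] for homomorphism polynomials over complete bipartite hosts.

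## 2 Preliminaries

**Graphs.** Graphs are finite and simple. We allow isolated vertices and therefore set $m=|V|+|E|$. Without isolated vertices, this is the number of edges up to a factor of three. The arboricity $\alpha$ is the least positive number of forests covering $E$. We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$. Implied constants may depend on $F$.

For a vertex set $C$, let $N(C)$ be its set of neighbors outside $C$. A set $S$ is a *minimal separator* of $F$ if $F-S$ has two components $C,C'$ with $N(C)=N(C')=S$. We put $\sigma(F)=0$ if there is none. We use the following fact.

**(S)** Two disjoint connected sets $R,R'$ with no edge between them are separated by a minimal separator disjoint from both.

Indeed, take the neighborhood of the component of $F-N(R)$ containing $R'$. Such a separator contains every vertex with neighbors in both $R$ and $R'$. In particular, $\sigma$ does not increase on passing to induced subgraphs.

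**The EB-1WL test.** Write $c_3^{(\ell)}(u,v)$ for the color of an ordered edge after $\ell$ iterations. The initial color is constant. With $c=c_3^{(\ell)}$, the next color of $(u,v)$ is
$$\Big(c(u,v),\ \{\!\{c(u,x)\}\!\}_{x\in N(u)},\ \{\!\{(c(u,y),c(v,y))\}\!\}_{y\in N(u)\cap N(v)},\ \{\!\{c(v,z)\}\!\}_{z\in N(v)}\Big).\tag{1}$$
We write $G\equiv_3H$ if $G$ and $H$ have equally many vertices and the same multiset of colors in every iteration.

**Message-passing schemes.** A *network over $G$* is a finite directed graph $\mathcal N$ whose nodes (*units*) and arcs (*wires*) carry arbitrary types. It has a distinct *input unit* for each ordered edge of $G$. The group $\operatorname{Aut}(G)$ must act on $\mathcal N$ by type-preserving automorphisms, extending its action on ordered edges. The *size* of $\mathcal N$ is its number of units and wires, which measures the cost of one round of messages.

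An input is an edge labeling $\lambda:E\to\{0,1\}$. Edges labeled 1 are *active*, and they form the spanning subgraph $G_\lambda$. Initially each unit is colored by its type, and an input unit also receives the label of its edge. In each round, a unit appends to its color the multiset of triples
$$(\text{wire type},\ \text{direction},\ \text{color of the other end})$$
over its wires. Two labeled networks are *equivalent* if their multisets of colors agree in every round.

A *scheme* assigns a network $\mathcal N(G)$ to every graph $G$. It *counts* $F$ if equivalence of $(\mathcal N(G),\lambda)$ and $(\mathcal N(H),\lambda')$ always implies $\hom(F,G_\lambda)=\hom(F,H_{\lambda'})$.

This models GNNs that build a computation graph from $G$ and then propagate input features through it. Examples include EB-GNNs, higher-order GNNs and cellular networks. Types may store any precomputed structural encoding. Some input labels are necessary for a lower bound, since otherwise a type could store the answer.

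When comparing two graphs or networks, a *stable* coloring is one whose partition of their disjoint union is not refined by another round.

## 3 Square-based WL test

The SQ-1WL coloring $c_4^{(\ell)}$ also starts from a constant color. With $c=c_4^{(\ell)}$, its update consists of the four entries of (1) and a fifth entry,
$$\{\!\{\,(c(u,x),c(x,y),c(y,v))\ \mid\ u,x,y,v\text{ is a walk}\,\}\!\}.\tag{2}$$
We define $\equiv_4$ in the same way as $\equiv_3$. For both tests, induction on $\ell$ shows that the color of $(u,v)$ determines that of $(v,u)$.

**Computational cost of SQ-1WL.** The multisets (2) may have quadratic total size, so we never build them. Instead we use a weighted, equivariant form of the 4-cycle method of Chiba and Nishizeki [12].

**Lemma 1.** *Let $f_1,f_2,f_3$ map ordered edges to a semiring, which need not be commutative. The values*
$$T(v_1,v_4)=\sum_{v_1,v_2,v_3,v_4\text{ a walk}}f_1(v_1,v_2)f_2(v_2,v_3)f_3(v_3,v_4),$$
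*for all ordered edges $(v_1,v_4)$, are computed by an $\operatorname{Aut}(G)$-invariant circuit of size $O(\alpha m)$ that depends only on $G$. They can be evaluated with $O(\alpha m)$ operations and $O(m)$ space.*

*Proof.* Split the sum according to the first index $i$ at which $\deg v_i$ is largest. Write $j\prec i$ for the condition $\deg v_j<\deg v_i$ when $j<i$, and for $\deg v_j\le\deg v_i$ when $j>i$. Let $i'$ be the index with $|i-i'|=2$. For $i\in\{1,3\}$ put
$$P_i(v_1,v_3)=\sum_{\substack{v_2\in N(v_1)\cap N(v_3)\\2\prec i}}f_1(v_1,v_2)f_2(v_2,v_3),\qquad T_i(v_1,v_4)=\sum_{\substack{v_3\in N(v_4)\\4\prec i,\ i'\prec i}}P_i(v_1,v_3)f_3(v_3,v_4).$$
For $i\in\{2,4\}$ put
$$P_i(v_2,v_4)=\sum_{\substack{v_3\in N(v_2)\cap N(v_4)\\3\prec i}}f_2(v_2,v_3)f_3(v_3,v_4),\qquad T_i(v_1,v_4)=\sum_{\substack{v_2\in N(v_1)\\1\prec i,\ i'\prec i}}f_1(v_1,v_2)P_i(v_2,v_4).$$
Then $T=T_1+T_2+T_3+T_4$.

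Every term is indexed by a walk $(v_i,b,v_{i'})$ with $\deg b\le\deg v_i$, and $P_i$ is needed only at the ends of such walks. By [12, Lemma 2], their number is at most
$$2\sum_{uv\in E}\min\{\deg u,\deg v\}\le4\alpha m.$$
Automorphisms preserve degrees, so they permute the gates.

To save space, treat one index $i$ and one vertex $v_i$ at a time. A first pass over these walks accumulates $P_i$ in an array indexed by $v_{i'}$. A second pass adds the terms of $T_i$ to the output, and a third clears the array. ∎

As in [3], we represent multisets by hashing.

**Proposition 1.** *For every fixed $a>0$, an iteration of SQ-1WL can be performed in $O(\alpha m)$ time and $O(m)$ space, with error probability at most $m^{-a}$.*

*Proof.* Introduce variables $X_{0,\gamma},\dots,X_{7,\gamma}$ for every current color $\gamma$, and write $X_j(u,v)$ for $X_{j,c(u,v)}$. The new color of $(u,v)$ is encoded injectively by the polynomial
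$$X_0(u,v)+\sum_xX_1(u,x)+\sum_zX_2(v,z)+\sum_yX_3(u,y)X_4(v,y)+\sum_{x,y}X_5(u,x)X_6(x,y)X_7(y,v),\tag{3}$$
where the ranges are those of (1) and (2). It has degree at most three and coefficients at most $2m$.

Evaluate all these polynomials at one random point modulo a prime $p>12m^{a+2}$ with $O(\log m)$ bits. By the Schwartz–Zippel lemma, the probability of any false collision is at most $3(2m)^2/p$. The triangle sum is evaluated by enumerating triangles [12], and the last sum by Lemma 1. Radix sorting then renames the colors. ∎

Both tests can also be run as schemes.

**Lemma 2.** *For $r\in\{3,4\}$ there is a scheme $\mathcal N_r$ such that equivalence of $(\mathcal N_r(G),\lambda)$ and $(\mathcal N_r(H),\lambda')$ implies $G_\lambda\equiv_rH_{\lambda'}$. If $G$ has $t$ triangles, then $\mathcal N_3(G)$ has size $O(m+t)$. The network $\mathcal N_4(G)$ has size $O(\alpha m)$.*

*Proof.* The units of $\mathcal N_3$ are the vertices, ordered edges and ordered triangles. Wire $(u,v)$ to $u$ and $v$, and wire $(u,v,y)$ to $(u,v)$, $(u,y)$ and $(v,y)$.

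For $\mathcal N_4$, add the circuit of Lemma 1, with the input unit of $e$ supplying all three values $f_j(e)$. Wire the gate $T(u,v)$ to the unit $(u,v)$. Types record the role of each unit and wire, including the order of factors.

We claim that the stable network color of an active edge determines its color $c_r^{(\ell)}$ in the active subgraph. This is trivial for $\ell=0$. If it holds for $\ell$, the vertex and triangle units supply the multisets in (1).

For (2), evaluate the circuit over noncommutative polynomials. An active edge supplies a variable named by its color $c_4^{(\ell)}$, and an inactive edge supplies zero. By induction on depth, the stable color of a gate determines its value. The value of $T(u,v)$ encodes (2). This proves the claim, and the vertex units give the number of vertices. ∎

## 4 Distinguishing power and its cost

We characterize the two tests in Section 4.1, prove lower bounds in Section 4.2, and deduce optimality in Section 4.3. Section 4.4 treats higher powers of $\alpha$.

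### 4.1 Characterization by homomorphism counts

**Theorem 1.** *Let $r\in\{3,4\}$. Then $G\equiv_rH$ if and only if $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal G_r$. Moreover, SQ-1WL is strictly more expressive than EB-1WL.*

*Proof.* Part 1 extends the counting argument of [3]. Part 2 uses interpolation, following Dvořák [14].

**Part 1: colors determine counts.** Every $F\in\mathcal G_r$ can be built from any of its cliques of size at most two, including the empty one, by three operations:

- adding an isolated vertex;
- adding a pendant vertex;
- joining the ends of an existing edge by a new path of length between $2$ and $r-1$.

This is clear for the generators. If $F$ is glued from two graphs, first build the one containing the chosen clique, then build the other from the shared clique.

Suppose $G\equiv_rH$ and let $c$ be stable. Color each vertex by $c(u)=\{\!\{c(u,x)\mid x\in N(u)\}\!\}$. The color $c(u,v)$ determines $c(u)$, $c(v)$, $c(v,u)$ and all multisets in the update.

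The number of vertices of a nonempty color $\gamma$ is the number of ordered edges starting at that color, divided by $|\gamma|$. The remaining vertices are isolated. Hence $G$ and $H$ have the same multiset of vertex colors.

The *profile* of a homomorphism lists the colors of the images of all vertices and ordered edges. Under each operation, the number of extensions with a prescribed new profile depends only on the old profile. It is read off, respectively, from the multiset of vertex colors, the color of the attachment vertex, and the color of the attachment edge. By induction, every profile occurs equally often in $G$ and $H$.

**Part 2: counts determine colors.** Take a connected $F\in\mathcal G_r$ with a distinguished ordered edge. It defines a function on the ordered edges of $G\sqcup H$: the number of homomorphisms sending the distinguished edge to $(u,v)$. Let $\mathcal A$ be the real span of these functions.

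The graph $K_2$ gives $1\in\mathcal A$. Gluing along distinguished edges shows that $\mathcal A$ is closed under products. Gluing onto an edge's endpoints or onto a triangle's sides shows that, for $f,g\in\mathcal A$, the functions
$$\sum_{x\in N(u)}f(u,x),\qquad\sum_{z\in N(v)}f(v,z),\qquad\sum_{y\in N(u)\cap N(v)}f(u,y)g(v,y)$$
belong to $\mathcal A$. For $r=4$, gluing onto a 4-cycle gives closure under the operation $T$ of Lemma 1.

We show by induction that $\mathcal A$ contains the indicator of every color class. The initial indicator is 1. Applying the operations above to the indicators from iteration $\ell$ gives every multiplicity in (1) and, for $r=4$, in (2). So each class of iteration $\ell+1$ is an intersection of finitely many level sets of functions in $\mathcal A$. On a finite domain, the indicator of a level set of $f$ is a polynomial in $f$. This completes the induction.

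Now sum an indicator over the ordered edges of $G$, and then over those of $H$. The two results are the same linear combination of homomorphism counts from $\mathcal G_r$, evaluated at $G$ and at $H$. Equal counts therefore give equal color multiplicities, and $K_1$ gives equal numbers of vertices.

**Part 3: strictness.** We have $\mathcal G_3\subseteq\mathcal G_4$. The graphs $C_8$ and $C_4\sqcup C_4$ are 2-regular and triangle-free, so they are EB-1WL equivalent. They receive 48 and 64 homomorphisms from $C_4$. ∎

### 4.2 Lower bounds for all schemes

**Theorem 2.** *Let a scheme count $F$. For each row below that applies to $F$, there are graphs $B_q$, indexed by all sufficiently large powers of two, with the following parameters.*

| $F$ contains | $m$ | $\alpha$ | size of the network over $B_q$ |
|---|---|---|---|
| (a) a clique of size $s\ge3$ | $\Theta(q^2)$ | $\Theta(q)$ | $\ge q^s=\Theta(\alpha^{s-2}m)$ |
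| (b) a minimal separator of size $s\ge2$ | $\Theta(q^s)$ | $\Theta(q)$ | $\ge q^{2s-1}=\Theta(\alpha^{s-1}m)$ |
| (c) an induced 5-cycle | $\Theta(q^3)$ | $\Theta(q)$ | $\ge q^5=\Theta(\alpha^2m)$ |
| (d) an induced cycle of length $\ge6$ | $\Theta(q^2)$ | $\Theta(1)$ | $\ge q^3=\Theta(m^{3/2})$ |

*Proof.* All four rows come from one construction. A *clique embedding* is a list $Z_1,\dots,Z_k$ of connected vertex sets of $F$, with $k\ge3$, such that for all $i\ne j$ some edge of $F$ meets both $Z_i$ and $Z_j$. Repetitions are allowed. Put $A_x=\{i\mid x\in Z_i\}$.

Let $D=\mathbb F_2^d$ and $q=2^d$. The vertices of $B_q$ are the pairs $(x,a)$ with $x\in V(F)$ and $a\in D^{A_x}$. Join $(x,a)$ to $(y,b)$ if $xy\in E(F)$ and $a,b$ agree on $A_x\cap A_y$.

**Lemma 3.** *For all sufficiently large $q$, the graph $B_q$ has two labelings whose active subgraphs receive different numbers of homomorphisms from $F$, but which are equivalent in every network over $B_q$ of size less than $q^k$.*

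*Proof.* **The labelings.** For each $i$, choose linear forms $L_{ij}:D\to\mathbb F_2$, for $j\ne i$, such that the image of $z\mapsto(L_{ij}(z))_{j\ne i}$ is the set of even-weight vectors. This is possible when $d\ge k-2$.

Let $t$ assign a bit $t_{ij}$ to each unordered pair in $[k]$, and let $e_{ij}$ denote the unit vectors. An edge $(x,a)(y,b)$ specifies a combined assignment $z\in D^{A_x\cup A_y}$. Declare it active under $\lambda_t$ if
$$L_{ij}(z_i)+L_{ji}(z_j)=t_{ij}\qquad\text{for all distinct }i,j\in A_x\cup A_y.\tag{4}$$
We use the labelings with $t=0$ and $t=e_{12}$.

**The counts differ.** A homomorphism from $F$ to the active subgraph has the form $x\mapsto(\varphi(x),a_x)$, where $\varphi$ is an endomorphism of $F$. For fixed $\varphi$, the conditions on the $a_x$ form a linear system over $\mathbb F_2$. Its matrix does not depend on $t$, and it is homogeneous when $t=0$. So $t=0$ gives at least as many solutions as $t=e_{12}$.

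For $\varphi=\mathrm{id}$, connectivity of $Z_i$ forces a single value $z_i$ for coordinate $i$. By the embedding property, (4) is imposed for every pair. The left sides sum to zero. Thus there is no solution for $t=e_{12}$, while $t=0$ has the zero solution.

**Every unit and wire misses a coordinate.** Let $\Gamma=\Gamma_1\times\dots\times\Gamma_k$, where $\Gamma_i=\operatorname{Alt}(D)$ permutes the values of coordinate $i$. This group acts on $B_q$, and hence on any network over it. Fix a network of size less than $q^k$. For a unit or wire $o$, let
$$I(o)=\{i\mid\Gamma_i\text{ does not fix }o\}.$$
Each $\Gamma_i$ is normal in $\Gamma$, so $I$ is constant on orbits.

We claim that $I(o)\ne[k]$. Otherwise the stabilizer $\Sigma$ of $o$ contains no $\Gamma_i$. There are two cases.

- Every projection of $\Sigma$ to a factor is proper. Proper subgroups of $\operatorname{Alt}(D)$ have index at least $q$, so $\Sigma$ has index at least $q^k$.
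- The group $\Sigma$ projects onto some $\Gamma_i$. Then $\Sigma\cap\Gamma_i$ is normal in the simple group $\Gamma_i$, and hence trivial. The orbit of $o$ has at least $q!/2\ge q^k$ elements.

Both cases contradict the size bound.

**The colors agree.** Let $\chi_t^\ell$ be the network coloring after $\ell$ rounds on input $\lambda_t$. Translations of $D$ are even permutations. For distinct $i,j,p$, there is a translation $\tau\in\Gamma_i$ that flips $L_{ij}$ and $L_{ip}$ and no other form. It satisfies
$$\chi^\ell_{t+e_{ij}+e_{ip}}(\tau u)=\chi^\ell_t(u).\tag{5}$$
We prove by induction on $\ell$ that
$$\chi^\ell_{e_{ij}}(u)=\chi^\ell_0(u)\qquad\text{whenever }i\notin I(u)\text{ and }j\ne i.\tag{6}$$

For $\ell=0$, only input units matter. An input unit over $xy$ has $I(u)=A_x\cup A_y$, so its label does not depend on $t_{ij}$.

For the step, partition the wires at $u$ by their value of $I$. Consider the part with value $J$, and choose $p\notin J$. Let $M_t$ be the multiset of messages that $u$ receives along this part from the coloring $\chi_t^\ell$. The group $\Gamma_p$ fixes both ends of these wires. By induction, $M_{e_{pp'}}=M_0$ for every $p'\ne p$.

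If $p\in\{i,j\}$, this already gives $M_{e_{ij}}=M_0$. Otherwise, the translation in (5) fixes $u$ and permutes this part of its wires. Hence $M_{e_{ij}}=M_{e_{ip}}=M_0$. This proves (6).

Finally, partition all units by their value of $I$. Each part is $\Gamma$-invariant. Consider the part with value $J$, and choose $p\notin J$. If $p\in\{1,2\}$, then (6) shows that its colors for $e_{12}$ and for $0$ agree. Otherwise, (5) shows that its color multisets for $e_{12}$ and $e_{1p}$ agree, and (6) applies to $e_{1p}$. ∎

It remains to choose the embeddings. Put
$$\mu=\max_{xy\in E(F)}|A_x\cup A_y|,\qquad\nu=\max_{xy\in E(F)}\min\{|A_x\setminus A_y|,|A_y\setminus A_x|\}.$$
The edges of $B_q$ over $xy$ form $q^{|A_x\cap A_y|}$ disjoint complete bipartite graphs, with sides of sizes $q^{|A_x\setminus A_y|}$ and $q^{|A_y\setminus A_x|}$. For $a\le b$, the arboricity of $K_{a,b}$ lies between $a/2$ and $a$. Hence $m=\Theta(q^\mu)$ and $\alpha=\Theta(q^\nu)$.

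(a) Take the $s$ vertices of the clique as singletons. Then $(k,\mu,\nu)=(s,2,1)$.

(b) Let $C,C'$ be components with neighborhood $\{x_1,\dots,x_s\}$. Take the $s$ sets $C\cup\{x_i\}$ and $s-1$ copies of $C'$. Vertices of $C$ carry $s$ coordinates, each $x_i$ carries one of these, and vertices of $C'$ carry the other $s-1$. Then $(k,\mu,\nu)=(2s-1,s,1)$.

(c) Take the five edges of the cycle. Then $(k,\mu,\nu)=(5,3,1)$.

(d) For the cycle $x_1,\dots,x_p$, take $\{x_1,x_2,x_3\}$, $\{x_3,x_4,x_5\}$ and $\{x_5,\dots,x_p,x_1\}$. The sets $A_x,A_y$ are nested along every edge, and $(k,\mu,\nu)=(3,2,0)$.

Lemma 3 now gives all four rows. ∎

### 4.3 Optimality of SQ-1WL

**Theorem 3.**

1. *Let $r\in\{3,4\}$. The function $\hom(F,\cdot)$ is invariant under $\equiv_r$ if and only if $F\in\mathcal G_r$.*
2. *One scheme of size $O(\alpha m)$ counts all of $\mathcal G_4$. Any scheme that counts a pattern outside $\mathcal G_4$ has size $\Omega(\alpha^2m)$ on an infinite family. It cannot have size $O(\alpha^{2-\varepsilon}m^{1+o(1)})$ for any $\varepsilon>0$.*
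3. *Any scheme that counts a pattern containing a cycle has size $\Omega(\alpha m)$ on a family with $\alpha=m^{\Omega(1)}$.*

*Proof.* We first show that the obstructions in Theorem 2 are exhaustive.

**Lemma 4.** *If $\omega(F)\le3$, $\sigma(F)\le2$ and $F$ has no induced cycle of length at least five, then $F\in\mathcal G_4$.*

*Proof.* The hypotheses pass to induced subgraphs, so we use induction. Complete graphs are immediate. If some clique, possibly empty, disconnects $F$, take an inclusion-minimal one. It is a minimal separator, so it has at most two vertices, and $F$ is glued from smaller graphs.

Otherwise $F$ is not chordal, since every non-complete chordal graph has a clique separator. So $F$ contains an induced 4-cycle. Suppose that deleting this cycle leaves a component $C$. The set $N(C)$ is not a clique, so it contains two opposite vertices of the cycle. These are joined by three internally disjoint paths, and (S) gives $\sigma(F)\ge3$. Hence $F=C_4$. ∎

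For statement 2, the scheme $\mathcal N_4$ counts $\mathcal G_4$ by Lemma 2 and Theorem 1. If $F\notin\mathcal G_4$, Lemma 4 puts it in row (a) with $s\ge4$, row (b) with $s\ge3$, row (c) or row (d). In the first three cases $\alpha=m^{\Omega(1)}$, and in the last the bound is $m^{3/2}$ with $\alpha$ bounded. So a factor $m^{o(1)}$ does not help.

For statement 3, a shortest cycle of $F$ is a triangle or gives $\sigma(F)\ge2$ by (S). Apply row (a) or (b).

For statement 1, Theorem 1 gives one direction. Let $F\notin\mathcal G_4$ and take the embedding used for statement 2. Then $\mathcal N_4(B_q)$ has size $O(\alpha m)=o(q^k)$. By Lemmas 2 and 3, the two active subgraphs are $\equiv_4$-equivalent, hence also $\equiv_3$-equivalent, and have different counts from $F$.

Finally, a graph in $\mathcal G_4\setminus\mathcal G_3$ is $K_4$-free and therefore not chordal. Take an induced cycle $x_1,\dots,x_p$ with $p\ge4$, and the embedding $\{x_1\},\{x_2\},\{x_3,\dots,x_p\}$. A clique of $F$ contains at most two cycle vertices, so $B_q$ has $O(q^2)$ vertices, edges and triangles. Thus $\mathcal N_3(B_q)$ has size $o(q^3)$, and Lemmas 2 and 3 apply again. ∎

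Equivalent graphs have equally many isolated vertices. Deleting them shows that statement 1 also holds under the convention of [3] that there are none.

### 4.4 Higher powers of the arboricity

Rows (a) and (b) of Theorem 2 show that counting $F$ requires size $\Omega(\alpha^{w(F)}m)$. Unless row (d) applies, this exponent is correct up to a constant factor.

**Theorem 4.** *For every integer $w\ge0$, one scheme of size $O_w(\alpha^{6w}m)$ counts all patterns $F$ that have $w(F)\le w$ and no induced cycle of length at least six.*

*Proof.* Homomorphism counts are multiplicative over components, so we may assume $F$ is connected. Given a linear order on $V(F)$, call a set $X$ *rooted* if every vertex of $X$ other than its minimum has a smaller neighbor in $X$. Rooted sets are connected. The main step is the following lemma.

**Lemma 5.** *For every linear order on $V(F)$, there is a tree decomposition of $F$ in which every bag is contained in a rooted set of size at most $6w+2$.*

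*Proof.* **Choosing the bags.** Orient the edges upwards. We use [6, Theorem 4.1]: in any acyclic orientation of a graph without induced cycles of length at least six, the sets of vertices reachable from the individual sources form the bags of a tree decomposition. These sets are rooted, but they may be large.

Complete each of them to a clique. Inside the resulting chordal graph, choose an inclusion-minimal chordal supergraph $F'$ of $F$. The maximal cliques of $F'$ form a tree decomposition of $F$, and each lies in a rooted set.

Fix such a maximal clique $\Omega$. By the characterization of Bouchitté and Todinca [8], it has two properties.

- **(P1)** Every component $C$ of $F-\Omega$ satisfies $N(C)\ne\Omega$.
- **(P2)** Any two vertices of $\Omega$ that are nonadjacent in $F$ lie in $N(C)$ for some component $C$ of $F-\Omega$.

If $\Omega$ is a clique of $F$, it is itself rooted and has at most $w+2$ vertices. Assume from now on that it is not, and write $\sigma=\sigma(F)$.

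Given a component $C$, choose $z\in\Omega\setminus N(C)$. Let $R$ consist of $z$ and the components adjacent to $z$. Then $R$ is connected and avoids $C\cup N(C)$. By (P2), every vertex of $N(C)$ has a neighbor in $R$. Hence $N(C)$ is a minimal separator and $|N(C)|\le\sigma$. We also obtain:

- **(P3)** An induced path with ends in $\Omega$ and nonempty interior outside $\Omega$ has at most three edges.

Indeed, its interior lies in one component $C$. A shortest path between its ends through $R$ has at least two edges and completes it to an induced cycle.

**The bag is small.** This step adapts the active separators of [16]. Choose a minimal family $\mathcal K$ of components witnessing (P2). Fix $C\in\mathcal K$, and a nonadjacent pair $x,y$ witnessed by no other member of $\mathcal K$.

Let $R_x$ consist of $x$ and the members of $\mathcal K\setminus\{C\}$ adjacent to $x$, and define $R_y$ likewise. These sets are connected and disjoint, with no edge between them. By (S), a minimal separator $S$ separates them.

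Every vertex of $\Omega\setminus N(C)$ has neighbors in both $R_x$ and $R_y$, so it lies in $S$. The separator also meets $C$, since $x$ and $y$ are joined through $C$. Therefore
$$|\Omega|\le|N(C)|+|S|-1\le2\sigma-1.$$

**A small rooted set contains the bag.** Let $X$ be an inclusion-minimal rooted set containing $\Omega$, and let $\rho$ be its minimum. Call $v$ the *parent* of $u\in X$ if $v$ is the only smaller neighbor of $u$ in $X$. The parent relation defines a forest $\Phi$ on $X$.

For $v\in X\setminus\Omega$, the set $X\setminus\{v\}$ is not rooted. So $v$ has a child, and it has at least two children if $v=\rho$. Following children, every vertex of $X$ starts a *chain* that stops on first reaching $\Omega$.

Let $u_0,\dots,u_l$ be a chain with $u_0\notin\Omega$. We claim that $l\le2$. Put
$$U=\{u_1,\dots,u_l\},\qquad W=\{x\in X\mid x\le u_0\}.$$
The set $W$ is rooted, and the only edge between $U$ and $W$ is $u_0u_1$.

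If $\rho\in\Omega$, then $W$ meets $\Omega$. Otherwise, choose a child of $\rho$ in a component of $\Phi-\rho$ that does not contain $U$. Add to $W$ a chain $Q$ starting at this child. All vertices of $U\cup Q$ have parents, so an edge between $U$ and $Q$ would belong to $\Phi-\rho$. There is therefore no such edge.

In both cases, $W$ is now connected, meets $\Omega$, is disjoint from $U$, and is joined to $U$ only by $u_0u_1$. Follow $u_l,\dots,u_0$ by a shortest path in $F[W]$ from $u_0$ to $\Omega$. The result is an induced path with at least $l+1$ edges, to which (P3) applies. Thus $l\le2$.

Every vertex of $X\setminus\Omega$ is consequently the parent or grandparent of a vertex of $\Omega$. This gives at most $2|\Omega|$ vertices, and we can save one. If $\rho\in\Omega$, it has no parent. If $\rho\notin\Omega$, it is counted twice, through two different children. Hence
$$|X|\le3|\Omega|-1\le6\sigma-4\le6w+2.\qquad∎$$

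**The scheme.** A degeneracy ordering of $G$ need not be invariant, so we peel $G$ in layers, as in [4]. Let $\delta<2\alpha$ be the degeneracy of $G$. Repeatedly remove, all at once, the vertices whose current degree is at most $\delta$. For adjacent $u,v$, write $u\to v$ if $u$ is removed no later than $v$. This relation is invariant under automorphisms and has out-degrees at most $\delta$.

A *cluster* is a vertex set in which one vertex reaches all others along arcs inside the set. A cluster with at least two vertices can be listed by starting with an arc and repeatedly adding an out-neighbor. So for fixed $k\ge2$, there are $O_k(\alpha^{k-2}m)$ clusters of size at most $k$.

Define the network $\mathcal R_k(G)$ as follows.

- Its units are the nonempty tuples of length at most $k$ whose entries lie in a common cluster of size at most $k$. These include the ordered edges, which are the input units.
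- The type of a tuple records its length and the arcs among its positions.
- Each tuple is wired to every tuple obtained by selecting and reordering some of its positions. The wire type records the original length and the selection.

This network is invariant and has size $O_k(\alpha^{k-2}m)$. Set $k=6w+2$.

**Counting.** The *shape* of a homomorphism $h:F\to G_\lambda$ is the set of ordered edges $(x,y)$ of $F$ with $h(x)\to h(y)$. Sorting $V(F)$ by the removal times of the images shows that every shape contains all increasing edges of some linear order.

Fix a shape $\theta$, such an order, and a decomposition from Lemma 5 with bags $\Omega_b$. Root the decomposition tree. Every homomorphism of shape $\theta$ maps rooted sets onto clusters. Its restriction to any bag, listed in increasing order, is therefore a unit.

Call a unit $a$ *valid for $b$* if it is an assignment to $\Omega_b$ that sends the edges of $F[\Omega_b]$ to active edges, with exactly the arcs prescribed by $\theta$. The stable color of $a$ determines validity. Homomorphisms of shape $\theta$ correspond bijectively to choices of a valid unit for every bag that agree on the intersections of adjacent bags.

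Put $g_b(a)=0$ if $a$ is not valid for $b$. Otherwise put
$$g_b(a)=\prod_{b'\text{ child of }b}\ \sum_{a'}g_{b'}(a'),$$
where $a'$ ranges over the units assigning $\Omega_{b'}$ that agree with $a$ on $\Omega_b\cap\Omega_{b'}$.

The inner sum runs over the wires of one fixed type entering the unit $a|_{\Omega_b\cap\Omega_{b'}}$. By induction from the leaves, $g_b(a)$ is a function of the stable color of $a$. Summing over all units at the root counts the homomorphisms of shape $\theta$. Summing over shapes shows that the stable color multiset determines $\hom(F,G_\lambda)$. ∎

The proof has two further consequences. First, for chordal $F$ with an edge, the bags can be taken to be cliques, so $\mathcal R_{\omega(F)}$ counts $F$. The optimal size is then exactly $\Theta(\alpha^{\omega(F)-2}m)$.

Second, $\mathcal R_k(G)$ can be built in $O_k(\alpha^{k-2}m)$ time by enumeration and radix sorting. Evaluating the recurrence therefore computes $\hom(F,G)$ deterministically in time $O(\alpha^{6w(F)}m)$, for every pattern covered by Theorem 4.

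## 5 Square-based Graph Neural Networks

Formula (3) also defines a neural layer. Give each ordered edge a real feature $f(u,v)$, initially 1. Replace $X_j(u,v)$ by $\phi_j(f(u,v))$, where each $\phi_j$ is a ReLU network with one hidden layer. An *SQ-GNN* applies several such layers and outputs $|V|$ together with $\sum_{(u,v)}\psi(f(u,v))$, for another such network $\psi$. By Lemma 1, a layer needs $O(m)$ network evaluations and $O(\alpha m)$ arithmetic operations.

**Proposition 2.** *Two graphs are distinguished by some SQ-GNN if and only if they are distinguished by SQ-1WL.*

*Proof.* By induction, features are functions of colors, which gives one direction.

Conversely, fix two graphs and suppose that the current features encode their colors injectively. Finitely many distinct polynomials (3) occur, so some real point separates them. ReLU networks with one hidden layer interpolate arbitrary values on a finite set, so the $\phi_j$ can realize this point. Hence injectivity can be maintained in every layer. At an iteration where a color has different multiplicities in the two graphs, let $\psi$ interpolate its indicator. ∎

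## 6 Conclusion, Limitations and Future Work

Chordal graphs of treewidth at most two describe EB-1WL exactly, but they do not exhaust its budget. The same cost pays for all of $\mathcal G_4$ and for no further pattern. Beyond that budget, cliques and minimal separators determine the exponent of the arboricity up to a constant factor.

*Limitations.* The lower bounds concern equivariant message passing on edge-labeled inputs. They do not apply to algorithms that break symmetry, such as those based on fast matrix multiplication. Optimality refers to the set of patterns counted: another scheme of the same size may separate particular graphs that SQ-1WL does not. We have not evaluated SQ-GNNs experimentally.

*Future work.* It remains to close the gap between $w(F)$ and $6w(F)$. A first case is to describe the patterns that can be counted at cost $O(\alpha^2m)$.
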